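# Optimal Stealthy Attacks on Smart Grid Scheduling: A Proof by One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who narrows the service windows of energy demands can raise the cost paid by a grid operator while every consumer is still served on time. Abdallah, Zheng, Shroff, El Gamal and El-Fouly showed that an interval recursion gives the largest enforceable cost, provided that each demand asks for a total amount of energy, the attacker knows and may alter all demands, and slot costs are non-decreasing and convex. Their proof uses two exchange arguments and a reduction to clique partitions. We replace these three steps by one tangent-line inequality, which also covers time-dependent costs. The same inequality gives a new offline attack that alters only $\beta n$ of the $n$ demands, with $\beta n$ an integer. Under the cost $E^b$, $b\ge1$, it enforces at least a fraction $\beta^b$ of the optimal full-attack cost. This doubles the earlier guarantee and is best possible for $b>1$.

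## I. Introduction

A smart grid lets consumers report how long their demands can wait, and the operator uses this information to spread the load. An attacker who controls the reports can use the same flexibility to concentrate the load. Abdallah et al. [1] model this conflict as a maximin problem: the attacker forges the demands, and the operator then serves them as cheaply as it can.

The main theorem of [1], its Theorem 1, solves this problem for total-energy demands and an offline attacker with no budget limit. It identifies the optimal cost against which that paper measures its online and limited attacks. We reprove the theorem directly from the maximin formulation.

The idea is to replace each slot's cost by a tangent line. With linear costs, the attacker simply sends every job to the most expensive slot in its window, and this schedule is among those examined by the recursion. A convex cost lies above its tangent lines, so the linear case implies the general one.

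Our contributions are the following.

- We give a self-contained proof of the recursion for all non-decreasing convex slot costs, which may depend on time. It needs no preparatory lemmas about optimal solutions.
- For power costs $E^b$ and an integer budget $\beta n$, we use the same inequality to replace the guarantee $\beta^b/2$ of [1, Theorem 5] by $\beta^b$. The new guarantee is for a different attack, and it is sharp when $b>1$.

Section II reviews earlier proofs and the sources of our argument. Section III defines the model. Section IV proves both results, and Section V concludes. The Appendix treats the running time.

## II. Related Work

The demand model originates with Koutsopoulos and Tassiulas [3]. The attack recursion first appeared in the conference version [2] of [1]. It adapts a dynamic program of Gijswijt, Jost and Queyranne [4] for partitioning an interval graph into cliques. Their program handles a wider class of clique costs, which we do not consider.

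The shortest earlier proof we know of the maximin theorem is the one in [1], built on [4]. It has four steps.

1. Energy is repeatedly moved between two slots until no job is split [1, Lemma 1].
2. Unsplit schedules are identified with clique partitions, using the fact that pairwise intersecting intervals share a point [1, Lemma 2].
3. Jobs are moved, one at a time, into the costliest clique of an optimal partition until that clique contains every job available at some slot [1, Lemma 3].
4. That slot separates the remaining jobs into two subproblems.

The setting of [4] starts from indivisible vertices, so Step 1 does not arise there, and [2] asserts it without proof. For time-dependent costs, Step 3 is redone in [1, Appendix B]. We keep Step 4 and replace the rest by one inequality.

The ingredients of our argument are known. Marginal costs are compared in [1, Lemma 1], and [1, Appendix B] selects a clique of largest marginal cost. Optimizing a linearized objective is the basic step of the Frank–Wolfe method [5]. Filling slots in order of decreasing price is an instance of Edmonds' greedy algorithm [6], and splitting an interval recursively at its maximum gives Vuillemin's Cartesian tree [7].

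In geometric terms, the admissible load vectors form a weighted interval hypergraphic polytope. Bergeron and Pilaud [8, Sections 2.3 and 3.2] describe the vertices of such polytopes through orderings of the coordinates. Our argument can be read as an elementary way of reaching a vertex, but it uses no polyhedral result. What we add is the observation that one set of prices, computed once from an arbitrary schedule, settles the maximin reduction and every level of the recursion together.

## III. Problem Formulation

### A. Demand Model

Time consists of slots $1,\dots,T$, and all intervals are sets of integers. Each of $n$ jobs has a window $W_j=[a_j,d_j]\subseteq[1,T]$ and an energy requirement $e_j\ge0$. A schedule $S$ gives energy $S_{jt}\ge0$ to job $j$ in slot $t$. It is *admissible* if $S_{jt}=0$ for $t\notin W_j$ and $\sum_tS_{jt}=e_j$ for every $j$. Its loads and cost are

$$x_t=\sum_jS_{jt},\qquad \operatorname{cost}(S)=\sum_tC_t(x_t),$$

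where each $C_t:[0,\infty)\to[0,\infty)$ is non-decreasing and convex.

We write $C_t'$ for the right derivative, which is finite everywhere, including at $0$. Since the chord slopes of a convex function are monotone, we have the tangent-line inequality

$$C_t(y)-C_t(x)\ \ge\ C_t'(x)\,(y-x)\qquad(x,y\ge0).\tag{1}$$

We do not assume differentiability, strict convexity, or $C_t(0)=0$.

### B. The Operator and the Attacker

The attacker knows all jobs in advance. To *modify* job $j$, it replaces $j$ by finitely many jobs whose windows lie in $W_j$ and whose energies sum to $e_j$. The operator then chooses a cheapest admissible schedule for the jobs it receives. (The operator in [1] may also supply energy outside the windows. By monotonicity, this does not change its minimum cost.)

Let $C_{maxmin}(\beta)$ be the supremum of the operator's cost over attacks that modify at most $\beta n$ jobs, where $0\le\beta\le1$. A *full attack* has $\beta=1$, and we put $C_{max}=C_{maxmin}(1)$.

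The attacker *pins* job $j$ to a slot $t\in W_j$ by reporting the window $[t,t]$. The operator must then serve all of $e_j$ at $t$.

## IV. Total-Energy Demands: Attack Strategies

We first prove the recursion for full attacks, and then apply the same inequality to limited attacks.

### A. Optimal Full Attacks

Define

$$\mathcal I(k,l)=\{j:W_j\subseteq[k,l]\},\qquad K^z_{k,l}=\{j\in\mathcal I(k,l):z\in W_j\}.$$

Let $\overline C(k,l)$ be the full-attack value of the instance with jobs $\mathcal I(k,l)$ and slots $[k,l]$, and let $\overline C(k,k-1)=0$. Thus $C_{max}=\overline C(1,T)$.

**Theorem 1** (Abdallah et al. [1]). *For non-decreasing convex costs $C_t$ and $1\le k\le l\le T$,*

$$\overline C(k,l)=\max_{z\in[k,l]}\Bigg[C_z\bigg(\sum_{j\in K^z_{k,l}}e_j\bigg)+\overline C(k,z-1)+\overline C(z+1,l)\Bigg].\tag{2}$$

*Moreover, $\overline C(k,l)$ is the largest cost of an admissible schedule for this instance, and it is attained by an attack that pins every job.*

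*Proof.* Call a schedule *recursive* if it is built as follows: choose $z\in[k,l]$, serve all jobs of $K^z_{k,l}$ entirely at $z$, and treat $[k,z-1]$ and $[z+1,l]$ in the same way, stopping at empty intervals. Each remaining window lies in exactly one of these two intervals, so every job is served once and the costs of the three parts add. Hence the largest cost $D(k,l)$ of a recursive schedule satisfies (2).

The attacker can force any recursive schedule by pinning. Conversely, under any attack, the operator's schedule is admissible for the true jobs once the pieces of each job are added up. It therefore suffices to show that $\operatorname{cost}(S)\le D(k,l)$ for every admissible $S$.

Let $x_t$ be the loads of $S$, and give slot $t$ the price $\lambda_t=C_t'(x_t)$. Build a recursive schedule, with loads $y_t$, by always choosing a slot of highest price in the current interval. When job $j$ is served, $W_j$ lies in the current interval, so $j$ is served at the price $\max_{s\in W_j}\lambda_s$. By (1),

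$$
\begin{aligned}
D(k,l)-\operatorname{cost}(S)&\ \ge\ \sum_{t=k}^l\big[C_t(y_t)-C_t(x_t)\big]\ \ge\ \sum_{t=k}^l\lambda_t(y_t-x_t)\\
&\ =\sum_{j\in\mathcal I(k,l)}\ \sum_{t\in W_j}S_{jt}\Big(\max_{s\in W_j}\lambda_s-\lambda_t\Big)\ \ge\ 0.\qquad\blacksquare
\end{aligned}
$$

Taking $C_t=C$ gives the theorem as stated in [1], and general $C_t$ gives the extension in [1, Appendix B]. The two exchange lemmas of [1] are now consequences. An optimal recursive schedule splits no job, and its first step serves every job whose window contains the chosen slot.

### B. Limited Attacks and a Sharp Bound

Suppose that the attacker may modify $B=\beta n$ jobs, where $B$ is an integer, as in [2]. For other values of $\beta$, the result below applies with $\lfloor\beta n\rfloor/n$ in place of $\beta$.

The limited attack of [1] takes the better of two knapsack selections, one among cliques and one inside a clique. With prices, a single ranking of the jobs is enough.

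**Algorithm 1: Limited Attack by Prices**

1. Use (2) to find an optimal full attack. Let it pin job $j$ to slot $t_j$, and let $y_t$ be its loads.
2. Set $\lambda_t=C_t'(\beta y_t)$ for each slot $t$.
3. Choose $B$ jobs with the largest values of $e_j\lambda_{t_j}$. Pin each to its slot $t_j$, and leave the other jobs unchanged.

**Theorem 2.** *Let $\beta n$ be an integer. For non-decreasing convex costs, Algorithm 1 enforces a cost of at least $\sum_tC_t(\beta y_t)$. In particular, if $C_t(E)=E^b$ with $b\ge1$, then*

$$C_{maxmin}(\beta)\ \ge\ \beta^b\,C_{max}.$$

*For $b>1$, no larger factor holds for all instances.*

*Proof.* Let $u_t$ be the energy pinned to slot $t$ in Step 3. The $B$ largest of $n$ numbers sum to at least $B/n$ times their total, so

$$\sum_t\lambda_tu_t\ \ge\ \beta\sum_je_j\lambda_{t_j}\ =\ \sum_t\lambda_t\,\beta y_t.$$

The operator's load in slot $t$ is at least $u_t$. By monotonicity and (1), its cost is at least

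$$\sum_tC_t(u_t)\ \ge\ \sum_tC_t(\beta y_t)+\sum_t\lambda_t(u_t-\beta y_t)\ \ge\ \sum_tC_t(\beta y_t).$$

For $C_t(E)=E^b$, the last sum equals $\beta^bC_{max}$.

For sharpness, take $n$ jobs of unit energy, each with window $[1,T]$. Then $C_{max}=n^b$. Against any attack with budget $B$, the operator can spread $n-B$ unmodified jobs evenly over all slots. The other jobs have total energy $B$, so their load vector has $\ell_b$-norm at most $B$, however they are served. The triangle inequality gives

$$C_{maxmin}(\beta)\ \le\ \big(B+(n-B)\,T^{1/b-1}\big)^b.$$

For $b>1$, the right side tends to $B^b=\beta^bC_{max}$ as $T\to\infty$. $\blacksquare$

## V. Conclusion

For total-energy demands and non-decreasing convex costs, the marginal prices of any admissible schedule select a recursive schedule that costs at least as much. This one comparison proves the optimality of the full-attack recursion of [1]. Prices taken at a scaled-down load also give the sharp factor $\beta^b$ for offline attacks with integer budget $\beta n$ and cost $E^b$, $b>1$. The online and constant-power results of [1] are not addressed here.

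## Appendix: Running Time of the Full Attack

For completeness, we recover the $O(n^3)$ bound of [1] for time-invariant costs. It is not used in the proofs above. Arithmetic operations and cost evaluations count as unit steps.

Tabulate $P(k,l)=\sum_{j\in\mathcal I(k,l)}e_j$ in time $O(nT^2)$. The energy of $K^z_{k,l}$ is then

$$P(k,l)-P(k,z-1)-P(z+1,l).$$

Evaluating (2) in order of increasing interval length takes a further $O(T^3)$ steps, and the maximizing slots specify the attack.

Now let $C_t=C$ for all $t$. In an optimal pinned schedule, move each job from its slot $t_j$ to the first slot at or after $t_j$ that is the deadline of some job. The job stays in its window because $d_j\ge t_j$. Jobs that shared a slot still do, so loads are only relocated or merged. Convexity gives $C(x+y)+C(0)\ge C(x)+C(y)$, so the cost does not fall.

We may therefore delete every slot that is not a deadline, adding the constant $C(0)$ for each. At most $n$ slots remain, and every window is a nonempty interval of them. Theorem 1 applied to this instance gives an optimal full attack in time $O(n^3)$.
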